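# A Short Proof That Subsampled Newton Directions Are Diverse or Strong

Claude

*Autonomous unpublished manuscript*

***Abstract*—The common-directions method updates an iterate by combining several search directions. Yen and Lin proposed using subsampled Newton directions for this purpose and supported the choice with an inequality. It states that two exact subsampled Newton directions for the same gradient are no more similar to each other than either is to the Newton direction of a weighted average of their Hessians. Similarity is measured in the inner product of that average. In this work, we prove the inequality for all positive definite matrices and all averaging weights, using one orthogonal projection and one application of the Cauchy–Schwarz inequality. The same argument gives a bound for any finite number of exact directions with a common gradient. For general positive definite matrices, the constant in that bound is optimal.**

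## I. Introduction

The common-directions method of Wang et al. [1] minimizes a quadratic model of the objective over the span of a collection of vectors. Lee et al. [2] gave a limited-memory variant. Both works build the span mainly from gradient information.

Yen and Lin [3] argued that gradient directions can be weak and nearly parallel at the same time. They suggested using the subsampled Newton directions of Byrd et al. [4] instead. The main result behind this proposal is their Theorem 3, which we call the *diversity theorem*. It concerns two directions, and they extend it to more directions by an informal argument.

In this work, we prove the diversity theorem at full strength by a single chain of inequalities, (12) below. The proof needs no eigendecomposition, no matrix square root, and no inequality for matrix inverses. It also extends to several exact directions that share a gradient.

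The proof follows the pattern of Céa's lemma [5]: insert a free vector by orthogonality, apply the Cauchy–Schwarz inequality, and cancel a norm. The closest matrix inequality we know is that of Bergström [6], [7], which we discuss in Section III-C but do not use.

The only earlier proof of the diversity theorem that we know of is in the supplement to [3]. That part of the supplement was not available to us, so we cannot give a line-by-line comparison with it.

Section II recalls the setting. Section III states the diversity theorem, explains the argument, and extends it. For completeness, Section IV treats the two other theorems proved in [3]. Section V concludes. All proofs are in the appendix, and Appendix A depends only on Section III-A.

## II. Review of Common Directions and Subsampled Newton Directions

Consider the problem

$$\min_{\mathbf w\in R^n} f(\mathbf w)\equiv\frac12\mathbf w^T\mathbf w+C\sum_{i=1}^l\xi_i(\mathbf w),$$

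where $C>0$ and each loss $\xi_i$ is convex and twice differentiable. Fix an iterate $\mathbf w$ with gradient $\mathbf g\ne\mathbf 0$ and Hessian $H$. The quadratic model

$$q(\mathbf u)\equiv\frac12\mathbf u^TH\mathbf u+\mathbf g^T\mathbf u$$

is minimized by the Newton direction $\mathbf s=-H^{-1}\mathbf g$. The common-directions method minimizes $q$ only over the column space of a matrix $P=[\mathbf p_1,\dots,\mathbf p_m]$.

Following [3], the strengths of a step, a direction, and a set of directions are

$$\nu(\alpha,\mathbf u)\equiv\frac{q(\alpha\mathbf u)}{q(\mathbf s)},\qquad \mu(\mathbf u)\equiv\max_\alpha\nu(\alpha,\mathbf u),\qquad \mu(P)\equiv\max_{\mathbf t}\mu(P\mathbf t).$$

A nonempty subset $S\subseteq\{1,\dots,l\}$ gives the subsampled Hessian

$$\tilde H\equiv I+\frac{Cl}{|S|}\sum_{i\in S}\nabla^2\xi_i(\mathbf w)\tag{1}$$

and the subsampled Newton direction $-\tilde H^{-1}\mathbf g$. The matrix $\tilde H$ is positive definite. Throughout, positive definite matrices are real and symmetric.

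## III. Diversity of Subsampled Newton Directions

In this section, we restate similarity in terms of the distance from a vector to a line, and then compare such distances.

### A. Notation

For a positive definite matrix $A$, let $\|\mathbf u\|_A\equiv(\mathbf u^TA\mathbf u)^{1/2}$. The similarity of nonzero vectors $\mathbf u$ and $\mathbf v$ is

$$\tau_A(\mathbf u,\mathbf v)\equiv\frac{|\mathbf u^TA\mathbf v|}{\|\mathbf u\|_A\|\mathbf v\|_A}.$$

The distance from $\mathbf u$ to the line spanned by $\mathbf v$ is

$$d_A(\mathbf u,\mathbf v)\equiv\min_{t\in R}\|\mathbf u-t\mathbf v\|_A.$$

The minimum is attained at $t=\mathbf u^TA\mathbf v/\|\mathbf v\|_A^2$. For this $t$, we call $\mathbf r=\mathbf u-t\mathbf v$ the *$A$-residual of $\mathbf u$ against $\mathbf v$*. Substitution gives

$$\mathbf r^TA\mathbf v=0\tag{2}$$

and

$$d_A(\mathbf u,\mathbf v)^2=\|\mathbf r\|_A^2=\mathbf r^TA\mathbf u=\|\mathbf u\|_A^2\bigl(1-\tau_A(\mathbf u,\mathbf v)^2\bigr).\tag{3}$$

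### B. Two Directions

*Theorem 1 (Yen and Lin [3], Theorem 3):* Let $\bar H_i$ and $\bar H_j$ be positive definite, $\mathbf g\neq\mathbf 0$, and $0\le\beta\le1$. Put

$$\bar H=\beta\bar H_i+(1-\beta)\bar H_j,$$

$$\bar{\mathbf s}_i=-\bar H_i^{-1}\mathbf g,\qquad\bar{\mathbf s}_j=-\bar H_j^{-1}\mathbf g,\qquad\bar{\mathbf s}=-\bar H^{-1}\mathbf g.$$

Then

$$\tau_{\bar H}(\bar{\mathbf s}_i,\bar{\mathbf s}_j)\le\min\{\tau_{\bar H}(\bar{\mathbf s}_i,\bar{\mathbf s}),\ \tau_{\bar H}(\bar{\mathbf s}_j,\bar{\mathbf s})\}.\tag{4}$$

The idea is that the three Newton systems have the same right-hand side:

$$\bar H_i\bar{\mathbf s}_i=\bar H_j\bar{\mathbf s}_j=\bar H\bar{\mathbf s}=-\mathbf g.\tag{5}$$

A vector that is $\bar H$-orthogonal to $\bar{\mathbf s}$ is therefore also $\bar H_i$-orthogonal to $\bar{\mathbf s}_i$ and $\bar H_j$-orthogonal to $\bar{\mathbf s}_j$. We apply this to the residual of $\bar{\mathbf s}_i$ against $\bar{\mathbf s}$. In the expression for its squared length, the first of these two relations removes $\bar H_i$. The second lets us subtract any multiple of $\bar{\mathbf s}_j$.

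To interpret the theorem in terms of strength, complete the square to get $2q(\mathbf u)=\|\mathbf s-\mathbf u\|_H^2-\|\mathbf s\|_H^2$. With (3), this gives

$$\nu(\alpha,\mathbf u)=1-\frac{\|\mathbf s-\alpha\mathbf u\|_H^2}{\|\mathbf s\|_H^2}\qquad\text{and}\qquad\mu(\mathbf u)=\tau_H(\mathbf u,\mathbf s)^2\tag{6}$$

for $\mathbf u\ne\mathbf 0$. The second identity is Proposition 1 of [3]. Thus, when $\bar H=H$, the strength of each direction is at least the squared similarity of the pair.

### C. Several Directions

The argument for Theorem 1 works for any finite number of matrices.

*Theorem 2:* Let $\bar H_1,\dots,\bar H_m$ be positive definite and $\mathbf g\ne\mathbf 0$. Let $\bar H=\sum_j\beta_j\bar H_j$, where $\beta_j\ge0$ and $\sum_j\beta_j=1$. Put $\bar{\mathbf s}_j=-\bar H_j^{-1}\mathbf g$ and $\bar{\mathbf s}=-\bar H^{-1}\mathbf g$. Then every $\mathbf u\ne\mathbf 0$ satisfies

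$$1-\tau_{\bar H}(\mathbf u,\bar{\mathbf s})^2\le\sum_{j=1}^m\bigl(1-\tau_{\bar H}(\mathbf u,\bar{\mathbf s}_j)^2\bigr).\tag{7}$$

Theorem 1 is the case where $m=2$ and $\mathbf u$ is one of the two directions.

For an application, let $S_1,\dots,S_m$ partition the training set, and form the matrices $\bar H_j$ by (1) at one iterate. The weights $\beta_j=|S_j|/l$ give $\bar H=H$. Taking $\mathbf u=\bar{\mathbf s}_i$ in (7) and using (6), we obtain

$$\mu(\bar{\mathbf s}_i)\ge1-\sum_{j:j\ne i}\bigl(1-\tau_H(\bar{\mathbf s}_i,\bar{\mathbf s}_j)^2\bigr).\tag{8}$$

So if all squared similarities are at least $1-\epsilon$, every direction has strength at least $1-(m-1)\epsilon$, regardless of condition numbers. This makes the informal extension in [3] precise when the subsampled Hessians average exactly to $H$. Like Theorem 1, it assumes exact solves and a common gradient.

For general positive definite matrices, the sum in (7) cannot be multiplied by any constant below one.

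*Proposition 1:* For each $m\ge2$, there are instances of Theorem 2 with equal weights and $\mathbf u=\bar{\mathbf s}_1$ in which both sides of (7) are arbitrarily close to $(m-1)/m$.

Theorem 2 is related to Bergström's inequality, which says that $1/(\mathbf g^TA^{-1}\mathbf g)$ is concave in the positive definite matrix $A$. See [6], [7], or [8, Lemma 10] for a proof by eigendecomposition and Chebyshev's sum inequality. By (3),

$$d_A(\mathbf u,A^{-1}\mathbf g)^2=\mathbf u^TA\mathbf u-\frac{(\mathbf g^T\mathbf u)^2}{\mathbf g^TA^{-1}\mathbf g},$$

so that inequality amounts to the convexity of this squared distance in $A$. The Cauchy–Schwarz step in Appendix B, minimized over the free scalars, proves the same convexity directly.

## IV. Other Results on the Strength of Directions

Two further theorems are proved in [3], and both follow quickly from (6). The arguments are standard, and we claim no novelty for them.

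### A. Combining Directions

*Theorem 3 (Yen and Lin [3], Theorem 2):* Let $P=[\mathbf p_1,\dots,\mathbf p_m]$ have $m\ge2$ nonzero columns, and let $\zeta=\max_i\operatorname{mean}_{j:j\ne i}\tau_H(\mathbf p_i,\mathbf p_j)$. Then $\mu(P)\ge\max_i\mu(\mathbf p_i)$ and

$$\mu(P)\ge\frac{m}{1+(m-1)\zeta}\operatorname*{mean}_i\mu(\mathbf p_i).\tag{9}$$

In view of (6), the bound (9) is Bombieri's generalization of Bessel's inequality [9], applied to the projection of $\mathbf s$ onto the column space of $P$. We give its usual proof, which does not need the linear independence assumed in [3].

### B. Local Convergence

Let $\mathbf w^*$ minimize $f$, and write $H^*=\nabla^2f(\mathbf w^*)$ and $\boldsymbol\Delta_k=\mathbf w^*-\mathbf w_k$. We state the local rate in [3] in the following explicit form.

*Theorem 4 (Yen and Lin [3], Theorem 1):* Let $f$ be strongly convex with a Lipschitz continuous Hessian, and fix $\bar\nu\in(0,1)$. Suppose each update $\mathbf w_{k+1}=\mathbf w_k+\alpha_k\mathbf u_k$ satisfies $\nu(\alpha_k,\mathbf u_k)\ge\bar\nu$ at $\mathbf w_k$. Then, for $\mathbf w_k$ near $\mathbf w^*$,

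$$\|\boldsymbol\Delta_{k+1}\|_{H^*}^2\le\bigl(1-\bar\nu+O(\|\boldsymbol\Delta_k\|_2)\bigr)\|\boldsymbol\Delta_k\|_{H^*}^2,\tag{10}$$

where the implied constant depends only on $f$.

Hence, from a starting point close enough to $\mathbf w^*$, the quantity $\boldsymbol\Delta_k^TH^*\boldsymbol\Delta_k$ converges linearly with asymptotic rate at most $1-\bar\nu$. The proof is the usual argument for inexact Newton methods [10].

## V. Conclusions

In this work, we derived the diversity theorem of Yen and Lin from the fact that its three Newton systems share a right-hand side. One projection and one use of the Cauchy–Schwarz inequality then suffice. The same steps give the bound (7) for any finite number of exact directions with a common gradient.

## Appendix

### A. Proof of Theorem 1

Let $\mathbf r$ be the $\bar H$-residual of $\bar{\mathbf s}_i$ against $\bar{\mathbf s}$. From (2) and (5),

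$$\mathbf r^T\bar H_i\bar{\mathbf s}_i=\mathbf r^T\bar H_j\bar{\mathbf s}_j=0.\tag{11}$$

Hence, for every real $t$,

$$\begin{aligned}
\|\mathbf r\|_{\bar H}^2=\mathbf r^T\bar H\bar{\mathbf s}_i
&=(1-\beta)\,\mathbf r^T\bar H_j(\bar{\mathbf s}_i-t\bar{\mathbf s}_j)&&\text{by (3) and (11)}\\
&\le(1-\beta)\,\|\mathbf r\|_{\bar H_j}\|\bar{\mathbf s}_i-t\bar{\mathbf s}_j\|_{\bar H_j}&&\text{by Cauchy–Schwarz}\\
&\le\|\mathbf r\|_{\bar H}\|\bar{\mathbf s}_i-t\bar{\mathbf s}_j\|_{\bar H}&&\text{since }(1-\beta)\|\cdot\|_{\bar H_j}^2\le\|\cdot\|_{\bar H}^2.
\end{aligned}\tag{12}$$

Thus $\|\mathbf r\|_{\bar H}\le\|\bar{\mathbf s}_i-t\bar{\mathbf s}_j\|_{\bar H}$ for every $t$, which also holds if $\mathbf r=\mathbf 0$. That is, $d_{\bar H}(\bar{\mathbf s}_i,\bar{\mathbf s})\le d_{\bar H}(\bar{\mathbf s}_i,\bar{\mathbf s}_j)$. By (3), this means $\tau_{\bar H}(\bar{\mathbf s}_i,\bar{\mathbf s}_j)\le\tau_{\bar H}(\bar{\mathbf s}_i,\bar{\mathbf s})$. Exchanging $(i,\beta)$ with $(j,1-\beta)$ gives the other half of (4). ∎

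### B. Proof of Theorem 2

Let $\mathbf r$ be the $\bar H$-residual of $\mathbf u$ against $\bar{\mathbf s}$. Since $\bar H_j\bar{\mathbf s}_j=\bar H\bar{\mathbf s}$, (2) gives $\mathbf r^T\bar H_j\bar{\mathbf s}_j=0$ for all $j$. For any real $t_1,\dots,t_m$,

$$\begin{aligned}
\|\mathbf r\|_{\bar H}^2=\mathbf r^T\bar H\mathbf u
&=\sum_j\beta_j\,\mathbf r^T\bar H_j(\mathbf u-t_j\bar{\mathbf s}_j)\\
&\le\Bigl(\sum_j\beta_j\|\mathbf r\|_{\bar H_j}^2\Bigr)^{1/2}\Bigl(\sum_j\beta_j\|\mathbf u-t_j\bar{\mathbf s}_j\|_{\bar H_j}^2\Bigr)^{1/2}\\
&\le\|\mathbf r\|_{\bar H}\Bigl(\sum_j\|\mathbf u-t_j\bar{\mathbf s}_j\|_{\bar H}^2\Bigr)^{1/2}.
\end{aligned}$$

The first inequality is Cauchy–Schwarz for the positive semidefinite form $\sum_j\beta_j\mathbf a_j^T\bar H_j\mathbf b_j$ on $m$-tuples of vectors. The second follows from $\sum_j\beta_j\|\cdot\|_{\bar H_j}^2=\|\cdot\|_{\bar H}^2$, in which every term is nonnegative.

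Cancel $\|\mathbf r\|_{\bar H}$ and minimize over each $t_j$ to get

$$d_{\bar H}(\mathbf u,\bar{\mathbf s})^2\le\sum_jd_{\bar H}(\mathbf u,\bar{\mathbf s}_j)^2,$$

which also holds if $\mathbf r=\mathbf 0$. Dividing by $\|\mathbf u\|_{\bar H}^2$ and using (3) gives (7). ∎

### C. Proof of Proposition 1

Work in $R^m$, with standard basis $\mathbf e_1,\dots,\mathbf e_m$ and all-ones vector $\mathbf 1$. Let $\mathbf g=-\mathbf e_1$. Put $\mathbf a_1=\mathbf 0$ and $\mathbf a_j=\mathbf e_j$ for $j\ge2$, and let $\mathbf v_j=\mathbf 1-\mathbf a_j$. For $\delta>0$, define

$$\bar H_j=\mathbf e_1\mathbf e_1^T+m\,\mathbf a_j\mathbf a_j^T+\delta\,(I-\mathbf v_j\mathbf e_1^T)^T(I-\mathbf v_j\mathbf e_1^T).$$

This matrix is positive definite, because for $\mathbf z\ne\mathbf 0$,

$$\mathbf z^T\bar H_j\mathbf z\ge z_1^2+\delta\|\mathbf z-z_1\mathbf v_j\|_2^2>0.$$

From $\mathbf e_1^T\mathbf v_j=1$ and $\mathbf a_j^T\mathbf v_j=0$ we get $\bar H_j\mathbf v_j=\mathbf e_1$, so $\bar{\mathbf s}_j=\mathbf v_j$.

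As $\delta\to0$, the equally weighted average $\bar H$ tends to $I$, and so $\bar{\mathbf s}\to\mathbf e_1$. Therefore

$$\tau_{\bar H}(\bar{\mathbf s}_1,\bar{\mathbf s})^2\to\frac1m\qquad\text{and}\qquad\tau_{\bar H}(\bar{\mathbf s}_1,\bar{\mathbf s}_j)^2\to1-\frac1m\quad(j\ge2).$$

With $\mathbf u=\bar{\mathbf s}_1$, both sides of (7) tend to $(m-1)/m$. ∎

### D. Proof of Theorem 3

The first claim holds because each $\mathbf p_i$ lies in the column space of $P$.

For (9), scale the columns so that $\|\mathbf p_i\|_H=1$, and put

$$c_i=\frac{\mathbf p_i^TH\mathbf s}{\|\mathbf s\|_H},\qquad\mathbf u=\sum_ic_i\mathbf p_i,\qquad\sigma=\sum_ic_i^2.$$

By (6), $\sigma=\sum_i\mu(\mathbf p_i)$, so we may assume $\sigma>0$. Then $\mathbf u^TH\mathbf s=\sigma\|\mathbf s\|_H>0$, and

$$\|\mathbf u\|_H^2\le\sum_{i,j}\frac{c_i^2+c_j^2}{2}\,\tau_H(\mathbf p_i,\mathbf p_j)=\sum_ic_i^2\sum_j\tau_H(\mathbf p_i,\mathbf p_j)\le\sigma\bigl(1+(m-1)\zeta\bigr).$$

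Using (6) again, $\mu(P)\ge\mu(\mathbf u)=\sigma^2/\|\mathbf u\|_H^2\ge\sigma/(1+(m-1)\zeta)$. ∎

### E. Proof of Theorem 4

Let $\lambda>0$ be the strong convexity constant and $\hat L$ the Lipschitz constant of the Hessian. Evaluate $\mathbf g$, $H$, and $\mathbf s$ at $\mathbf w_k$, and put $\mathbf e=\boldsymbol\Delta_k-\mathbf s$. Since $\nabla f(\mathbf w^*)=\mathbf 0$,

$$H\mathbf e=H\boldsymbol\Delta_k+\mathbf g=\int_0^1\bigl(H-\nabla^2f(\mathbf w_k+t\boldsymbol\Delta_k)\bigr)\boldsymbol\Delta_k\,dt.$$

Hence $\|\mathbf e\|_H\le\|H\mathbf e\|_2/\sqrt\lambda\le\hat L\|\boldsymbol\Delta_k\|_2^2/(2\sqrt\lambda)$.

By (6), $\|\mathbf s-\alpha_k\mathbf u_k\|_H\le\sqrt{1-\bar\nu}\,\|\mathbf s\|_H$. Because $\boldsymbol\Delta_{k+1}=(\mathbf s-\alpha_k\mathbf u_k)+\mathbf e$ and $\mathbf s=\boldsymbol\Delta_k-\mathbf e$, the triangle inequality gives

$$\|\boldsymbol\Delta_{k+1}\|_H\le\sqrt{1-\bar\nu}\,\|\boldsymbol\Delta_k\|_H+2\|\mathbf e\|_H\le\bigl(\sqrt{1-\bar\nu}+\hat L\lambda^{-3/2}\|\boldsymbol\Delta_k\|_2\bigr)\|\boldsymbol\Delta_k\|_H.$$

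Finally, $|\mathbf z^T(H-H^*)\mathbf z|\le\hat L\|\boldsymbol\Delta_k\|_2\|\mathbf z\|_2^2$ for all $\mathbf z$. So each of $\|\mathbf z\|_H^2$ and $\|\mathbf z\|_{H^*}^2$ is at most $1+\hat L\|\boldsymbol\Delta_k\|_2/\lambda$ times the other. Squaring the last display and changing norms on both sides yields (10). ∎
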